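# On the Global Convergence of the Dual Semismooth Newton Method for Square-root Regression: A Counterexample and the Polyhedral Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Toh and Zhang solve square-root regularized regression problems by a proximal point algorithm, treating each subproblem by a dual semismooth Newton method with Armijo backtracking. They state that this inner method converges globally whenever the solution of the subproblem does not overfit. We show that the statement is false, even with exact linear algebra. For every choice of line search parameters we construct a subproblem, with a specially chosen proximal center, on which the iterates converge to a nonoptimal point. Every Newton matrix is positive definite and the solution does not overfit. The regularizer is the $\ell_1$ norm plus one Euclidean seminorm of rank two. The curvature of this seminorm is necessary: for polyhedral regularizers, including the fused Lasso, we prove global convergence with no assumption on overfitting, provided that the Newton systems use Jacobians of affine pieces, are shifted when singular, and are solved exactly. Exactness is also necessary, since arbitrarily small, geometrically decaying errors can defeat the method on the square-root Lasso.

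## 1. Introduction

Given features $X\in\mathbb R^{N\times n}$ and responses $Y\in\mathbb R^N$, a square-root regularized estimator solves
$$\min_{\beta\in\mathbb R^n}\ \{\|Y-X\beta\|+\lambda p(\beta)\}.\tag{1}$$
Its attraction is that $\lambda$ can be chosen without knowing the noise level (Belloni et al., 2011). Chu et al. (2022) gave (1) a distributionally robust interpretation whenever $p$ is the sum of a norm and a seminorm. They also proposed a proximal point algorithm for (1), whose subproblems are solved through their duals by a semismooth Newton (SSN) method.

The convergence theorem in their Section 3 is stated without proof, for a general regularizer. It asserts that the SSN method converges globally, and superlinearly in the end, if the solution of the subproblem has a nonzero residual. Tang et al. (2020, Theorem 4.1 of the arXiv version) make the same assertion for norms with a strongly semismooth proximal mapping. Both follow the analysis of Li et al. (2018) for the squared loss, where the dual function is strongly convex. For the square-root loss, a nonzero residual guarantees strong convexity only near the solution. Elsewhere the Newton matrix may be singular, and one might expect this to be the only obstacle.

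General theory does not decide the matter. Global results for generalized Newton methods typically assume positive definiteness everywhere or add a multiple of the identity (Zhao et al., 2010; Khanh et al., 2021; Alphonse et al., 2025). Without such a safeguard, Newton's method can converge to a nonstationary point (Mascarenhas, 2008), even for strictly convex functions with Wolfe or exact line searches (Jarre and Toint, 2016; see also Bolte and Pauwels, 2022). In those examples the objective is designed freely. Here it must be the dual of a regression subproblem, and the step sizes must come from backtracking. These restrictions are strong enough to exclude failure for a large class of regularizers.

We prove three results on how far the global assertion can hold.

- It fails with exact Newton directions and positive definite matrices for
$$\lambda p(\beta)=\|\beta\|_1+\sqrt{(\beta_1-\beta_2)^2+(\beta_2-\beta_3)^2},\tag{2}$$
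which is the sum of a norm and a seminorm (Theorem 1).
- It holds for every polyhedral regularizer, if the directions are exact, the Jacobians come from affine pieces, and singular matrices are shifted. Primal convergence then needs no assumption on overfitting (Theorem 4).
- It fails for the square-root Lasso under the inexactness that the algorithm permits, however small the tolerance (Proposition 5).

We do not settle the case of the sparse group Lasso with exact directions. Our examples concern global convergence only and do not affect the local rate.

Section 2 recalls the method. Section 3 constructs the counterexample, Section 4 treats polyhedral regularizers, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. For a compact convex set $C$, we denote its support function by $p_C$ and the projection onto it by $\Pi_C$, so that $\mathtt{prox}_{p_C}=I-\Pi_C$. The relation $a_j\lesssim b_j$ means that $a_j\le cb_j$ for all large $j$, with $c$ independent of $j$. We write $a_j\asymp b_j$ if it holds in both directions.

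## 2. The Dual Semismooth Newton Method

Let $p$ be a seminorm and write $\lambda p=p_C$. Given $\sigma,\tau>0$ and a center $(\beta^c,y^c)$, the proximal subproblem is
$$\min_{\beta,y}\Big\{\|y\|+\lambda p(\beta)+\frac\sigma2\|\beta-\beta^c\|^2+\frac\tau2\|y-y^c\|^2\ \Big|\ X\beta-Y=y\Big\}.\tag{3}$$
Its solution $(\bar\beta,\bar y)$ *does not overfit* if $\bar y\ne0$. By Moreau's identity, the dual objective equals, up to a constant,
$$\langle Y,u\rangle+\frac1{2\sigma}\operatorname{dist}^2(\sigma\beta^c-X^Tu,C)+\frac1{2\tau}(\|u+\tau y^c\|-1)_+^2 .$$
Multiplying by $\tau$, translating $u$ by $\tau y^c$ and rescaling $X$, $Y$ and $C$ gives the normal form
$$\Psi(u)=\langle Y,u\rangle+\tfrac12\operatorname{dist}^2(\zeta(u),C)+\tfrac12(\|u\|-1)_+^2,\qquad \zeta(u)=b-X^Tu.\tag{4}$$
These operations do not change exact Newton steps or the line search.

Our examples have $\sigma=\tau=1$, so only the translation occurs. The starting point $0$ of Chu et al. (2022) then becomes $u^0=y^c$, and $b=\beta^c+X^Ty^c$. Thus every pair $(b,u^0)$ arises from some center.

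The function $\Psi$ is convex and coercive, and it has the Lipschitz gradient
$$\nabla\Psi(u)=Y-X\beta(u)+y(u),\qquad \beta(u)=\mathtt{prox}_{p_C}(\zeta(u)),\qquad y(u)=\mathtt{prox}_{\|\cdot\|}(u).$$
At every minimizer, $(\beta(u),y(u))$ equals $(\bar\beta,\bar y)$ up to the rescaling. The Newton matrix is $H=XUX^T+V$, where $U\in\partial\mathtt{prox}_{p_C}(\zeta(u))$ and
$$V=\Big(1-\frac1{\|u\|}\Big)I+\frac{uu^T}{\|u\|^3}\ \text{ if }\|u\|>1,\qquad V=0\ \text{ otherwise}.$$
In particular, $H$ is positive definite whenever $y(u)\ne0$.

**Algorithm SSN.** Fix $\mu\in(0,\frac12)$, $\rho,\eta\in(0,1)$ and $\varrho\in(0,1]$. While $G_j:=\nabla\Psi(u^j)\neq0$, repeat the following steps.

1. Choose a Newton matrix $H_j$ and a direction $d^j$ with $\|H_jd^j+G_j\|\le\min\{\eta,\|G_j\|^{1+\varrho}\}$.
2. Take the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that
$$\Psi(u^j+\alpha d^j)\le\Psi(u^j)+\mu\alpha\langle G_j,d^j\rangle.\tag{5}$$
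3. Set $u^{j+1}=u^j+\alpha d^j$.

The direction is *exact* if $H_jd^j=-G_j$. By convexity, the numbers $\alpha\ge0$ satisfying (5) form an interval containing $0$. Hence Step 2 returns a given power $\alpha<1$ of $\rho$ as soon as $\alpha$ satisfies (5) and $\alpha/\rho$ does not.

## 3. Failure with Exact Newton Directions

**Theorem 1.** *Let $\mu\in(0,\frac12)$ and $\rho\in(0,1)$. Let $\sigma=\tau=1$, and let $\lambda p$ be given by (2). There exist $X\in\mathbb R^{5\times10}$, $Y\neq0$ and a center such that the solution of (3) does not overfit and Algorithm SSN with exact directions behaves as follows.*

*(a) At every iterate, $y(u^j)\ne0$ and both proximal mappings are locally smooth. Thus $H_j=\nabla^2\Psi(u^j)$ is uniquely determined and positive definite.*

*(b) The iterates converge, $\|G_j\|>\|Y\|/2$ for all $j$, and $G_j\to Y$. The primal iterates converge to the infeasible pair $(0,0)$.*

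We first describe the mechanism. The iterates approach the unit sphere from outside, where $V$ loses its tangential curvature. They follow a cycle of three steps that shrinks geometrically. Two features are inactive at every iterate, so the Newton matrix never sees them, but they force the line search to shorten every step. The cycle is sustained by crossing an edge of $C$ from a curved side to a flat side.

### 3.1 An Edge of the Dual Ball

On $\mathbb R^3$, the function (2) is the support function of
$$C_0=[-1,1]^3+\{L\omega:\|\omega\|\le1\},\qquad L\omega=(\omega_1,-\omega_1-\omega_2,\omega_2).$$
Let $\zeta^*=(1,1,1)+L(1,1)/\sqrt2$, and put
$$\nu_1=\frac{(1,0,1)}{\sqrt2},\quad \nu_2=\frac{(1,1,1)}{\sqrt3},\quad \nu_3=\frac{(1,0,-1)}{\sqrt2},\quad\gamma=\langle\nu_1,\nu_2\rangle=\sqrt{2/3}.$$
The vectors $\nu_1$ and $\nu_2$ span $\nu_3^\perp$. Define $h(A,\chi)=\sqrt{(1+A)^2+\chi^2}-1$.

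**Lemma 2.** *Let $\zeta=\zeta^*+\xi+\chi\nu_3$ with $\xi\perp\nu_3$, and put $A=\langle\nu_1,\xi\rangle$ and $B=\langle\nu_2,\xi\rangle$. For small $\xi$ and $\chi$:*

*(a) if $h(A,\chi)>0>B$, then $\operatorname{dist}(\zeta,C_0)=h(A,\chi)$;*

*(b) if $B>0>h(A-\gamma B,\chi)$, then $\operatorname{dist}(\zeta,C_0)=B$;*

*(c) in all cases, $\operatorname{dist}(\zeta,C_0)=O(\|\xi\|+\chi^2)$.*

**Proof.** We have $\|(\zeta_1-1,\zeta_3-1)\|=1+h(A,\chi)$ and $\zeta_1+\zeta_2+\zeta_3=3+\sqrt3B$.

For (a), let $\omega$ be the unit vector along $(\zeta_1-1,\zeta_3-1)$. Its entries are positive. Put $\nu=(\omega_1,0,\omega_2)$ and $\pi=\zeta-h(A,\chi)\nu$. Then $\pi=(1,s,1)+L\omega$, where $s-1=\sqrt3B-h(A,\chi)(\omega_1+\omega_2)$ is small and negative. So $\pi\in C_0$. Since $\langle\nu,\pi\rangle=\omega_1+\omega_2+1=p_{C_0}(\nu)$, the point $\pi$ is the projection of $\zeta$.

For (b), the point $\pi=\zeta-B\nu_2$ equals $(1,1,1)+L\omega$ with $\|\omega\|=1+h(A-\gamma B,\chi)<1$. Thus $\pi\in C_0$ and $\langle\nu_2,\pi\rangle=\sqrt3=p_{C_0}(\nu_2)$, so $\pi$ is again the projection.

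Part (c) holds because $\nu_3$ is tangent at $\zeta^*$ to the curve $\{(1,1,1)+L\omega:\|\omega\|=1\}\subset C_0$. ∎

### 3.2 A Self-similar Cycle

Write $z=(x,v)\in\mathbb R^3\times\mathbb R^2$, $v=(v',v'')$ and $T_tz=(t^2x,tv)$. We first construct the cycle for a model built from eight functions
$$q_l(z)=\langle a_l,x\rangle+\tfrac12\langle v,Q_lv\rangle,\qquad Q_1=I,\quad Q_2=\mathtt{Diag}(\varepsilon^{-2},0),\quad Q_3=\dots=Q_8=0.$$
They satisfy $q_l(T_tz)=t^2q_l(z)$. The function $q_1$ will model the loss, $q_2$ and $q_3$ the two sides of the edge, and the others single features. Let
$$S_0=\{1,2,4,5,6\},\quad S_1=\{1,2,4,5,7\},\quad S_2=\{1,3,4,5,8\},\qquad\varphi_j=\tfrac12\sum_{l\in S_j}q_l^2 .$$

**Proposition 3.** *For every $\rho\in(0,1)$ one can choose $\varepsilon>0$, vectors $a_l,g\in\mathbb R^3$ with $\|a_1\|=1$, linear forms $\ell_1,\ell_2$ on $\mathbb R^2$, integer powers $\kappa<1$ and $\alpha_0,\alpha_1,\alpha_2$ of $\rho$, and points $z_j=(x_j,v_j)$, $0\le j\le3$, with $z_3=T_\kappa z_0$, such that the following holds for $j=0,1,2$.*

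*(a) $q_l(z_j)>0$ for $l\in S_j$. For $l\notin S_j$ we have $q_l(z_j)<0$, except when $l=j=2$, where instead $q_2(z_2)<\gamma q_3(z_2)$.*

*(b) The matrix $\nabla^2\varphi_j(z_j)$ is positive definite, $\nabla^2\varphi_j(z_j)(z_{j+1}-z_j)=-\alpha_j(g,0)$, and $\langle g,x_{j+1}-x_j\rangle<0$.*

*(c) Both $\ell_1$ and $\ell_2$ are negative at $v_j$, and one of them is positive at $v_j+(v_{j+1}-v_j)/\rho$.*

**Proof.** Put $\vartheta=\rho^{2m}$ and $\kappa=\rho^{3m}$, so that $\kappa^2=\vartheta^3$. We take $m$ so large that $2\vartheta<\rho$ and $\kappa<1-\rho$. One more condition on $m$ appears below. The parameter $\varepsilon$ is chosen last.

Let $x_0,x_1,x_2$ be a positive multiple of the standard basis, and let $x_3=\kappa^2x_0$. We specify $a\in\mathbb R^3$ by the triple $[\langle a,x_0\rangle,\langle a,x_1\rangle,\langle a,x_2\rangle]$. At the end we choose the multiple so that $\|a_1\|=1$. Set
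$$g=[1,\vartheta,\vartheta^2],\qquad v_0=(1,1),\quad v_1=(1-\varepsilon,2),\quad v_2=(1-\varepsilon)v_0,\quad v_3=\kappa v_0 .$$
Then $\langle g,x_j\rangle=\vartheta^j$ is decreasing for $0\le j\le3$.

Write $\Delta v_j=v_{j+1}-v_j$, $q_{lj}=q_l(z_j)$ and $r_{lj}=-\langle\nabla q_l(z_j),z_{j+1}-z_j\rangle$. Taylor's formula gives
$$q_{l,j+1}=q_{lj}-r_{lj}+\tfrac12\langle\Delta v_j,Q_l\Delta v_j\rangle.\tag{6}$$
The values $q_{l0},q_{l1},q_{l2}$ can be prescribed freely and determine $a_l$, while $q_{l3}=\kappa^2q_{l0}$. The equation in (b) splits into
$$\sum_{l\in S_j}Q_l\,(r_{lj}v_j-q_{lj}\Delta v_j)=0,\tag{7}$$
$$\sum_{l\in S_j}r_{lj}a_l=\alpha_jg.\tag{8}$$

*Solving (7).* Let $\theta_0=1$, $\theta_1=-(1+\varepsilon)/2$ and $\theta_2=\kappa/(1-\varepsilon)-1$, so that $\Delta v_j''=\theta_jv_j''$. Define
$$q_{1,j+1}=(1-\theta_j)q_{1j}+\tfrac12\|\Delta v_j\|^2\quad(j=0,1,2),\qquad q_{10}=\kappa^{-2}q_{13}.$$
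This is not circular, because $\theta_0=1$ makes $q_{11}$ independent of $q_{10}$. These numbers are positive and stay bounded as $\varepsilon\to0$. By (6), $r_{1j}=\theta_jq_{1j}$. This gives the second component of (7) for every $j$, and both components for $j=2$.

The first components for $j=0,1$ hold if
$$q_{20}=1,\qquad r_{20}=-\varepsilon-\varepsilon^2(1+\varepsilon)q_{10},\qquad r_{21}=-\varepsilon^2\theta_1q_{11}.$$
We define $q_{21}$ and $q_{22}$ from these values by (6). Both tend to $3/2$ as $\varepsilon\to0$, and $\varepsilon^2a_2\to-\frac12[1,1,1]$. Consequently
$$\varepsilon\,r_{20}a_2\to\tfrac12[1,1,1],\qquad r_{21}a_2=O(1).\tag{9}$$

*Solving (8).* Put
$$a_3=[-1,-1,2],\qquad a_4=K_4[1,2\kappa^2,\kappa^2],\qquad a_5=K_5[1,1,2\kappa^2],$$
with $K_4,K_5>0$. Since $3/2<2\gamma$, part (a) holds for $l\le5$ and small $\varepsilon$. Let
$$f_j=\sum_{l\in S_j,\ l\le5}r_{lj}a_l .$$
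Call a triple $[c_0,c_1,c_2]$ *$j$-good* if $0<c_j/\vartheta^j<\rho\,c_i/\vartheta^i$ for both $i\ne j$. The $j$-good triples form an open cone. We make each $f_j$ $j$-good, in the following order.

- We have $r_{42}=0$ and $r_{52}a_5=K_5^2\kappa^2[1,1,2\kappa^2]$, which is $2$-good. The other terms of $f_2$ are bounded as $\varepsilon\to0$. Fix $K_5$ so large that $f_2$ is $2$-good for all small $\varepsilon$.
- The triple $r_{41}a_4=K_4^2\kappa^2[1,2\kappa^2,\kappa^2]$ is $1$-good. The other terms of $f_1$ are bounded, by (9). Fix $K_4$ so large that $f_1$ is $1$-good for all small $\varepsilon$.
- By (9), $\varepsilon f_0\to\frac12[1,1,1]$, which is $0$-good. So $f_0$ is $0$-good for small $\varepsilon$.

It follows that some integer power $\alpha_j$ of $\rho$ satisfies
$$\langle f_j,x_j\rangle/\vartheta^j<\alpha_j<\langle f_j,x_i\rangle/\vartheta^i\qquad(i\in\{0,1,2\},\ i\ne j).$$
The triple $e_j=\alpha_jg-f_j$ is therefore positive in position $j$ and negative in the other two positions. Define
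$$a_{6+j}=e_j\big/\sqrt{\langle e_j,x_j-x_{j+1}\rangle}.$$
Then $r_{6+j,j}\,a_{6+j}=e_j$, which proves (8). The signs of $e_j$ complete the proof of (a).

*Positive definiteness.* Since $q_{1j}>0$ and $Q_1=I$, a null vector of $\nabla^2\varphi_j(z_j)$ has zero $v$-part. Its $x$-part is then orthogonal to $a_1$, $a_4$ and $a_5$. At $\varepsilon=0$,
$$a_1=[\kappa^{-2}q_{13}-1,\,-2,\,\tfrac14],\qquad q_{13}=\tfrac54(2-\kappa)+(1-\kappa)^2 .$$
The determinant of the triples $a_4/K_4$, $a_5/K_5$, $a_1$ then tends to $-13/4$ as $\kappa\to0$. Our last condition on $m$ is that this determinant be nonzero. It stays nonzero for small $\varepsilon$, which proves (b).

*Part (c).* With $c=(1-\rho)/2$, let
$$\ell_1(v)=v''-(2+c)v',\qquad\ell_2(v)=(1-c)v'-v''.$$
Both forms are negative at $(1,1)$ and at $(1,2)$. At $\varepsilon=0$, the three extrapolated points are $(1,1+1/\rho)$, $(1,2-1/\rho)$ and a negative multiple of $(1,1)$. The form $\ell_1$ is positive at the first and third, and $\ell_2$ is positive at the second. These strict inequalities persist for small $\varepsilon$. ∎

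### 3.3 Proof of Theorem 1

*The data.* Let $w=(a_1,0)\in\mathbb R^5$, a unit vector, and write $u=w+(x,v)$. Let $E:\mathbb R^3\to\nu_3^\perp$ be the linear map with $\langle\nu_1,Ex\rangle=\langle a_2,x\rangle$ and $\langle\nu_2,Ex\rangle=\langle a_3,x\rangle$. Define $b$ and $X$ through the affine map
$$\zeta(u)=\Big(\zeta^*+Ex+\varepsilon^{-1}v'\nu_3,\ \ \big(1+\langle a_l,x\rangle\big)_{l=4}^8,\ \ 1+K\ell_1(v),\ \ 1+K\ell_2(v)\Big)\in\mathbb R^{10},$$
and let $Y=\Lambda(g,0)$. Here $C=C_0\times[-1,1]^7$.

On the closed unit ball, $\nabla_x\Psi-\Lambda g$ is bounded independently of $\Lambda$ and $K$. Fix an integer power $\Lambda$ of $\rho$ so large that $\nabla_x\Psi\neq0$ on this ball. Every minimizer then lies outside the ball, so $\bar y\ne0$. On the other hand $\beta(w)=0$ and $y(w)=0$, so $\nabla\Psi(w)=Y$.

*The Newton steps.* Let $z$ be near $z_j$ and let $t>0$ be small. We have
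$$\|w+T_tz\|-1=t^2\big(q_1(z)+O(t^2)\big).$$
The quantities in Lemma 2 are
$$B=t^2q_3(z),\quad h(A,\chi)=t^2\big(q_2(z)+O(t^2)\big),\quad h(A-\gamma B,\chi)=t^2\big(q_2(z)-\gamma q_3(z)+O(t^2)\big).$$
After division by $t^2$, all these functions extend smoothly to $t=0$.

By Proposition 3(a), Lemma 2(a) applies for $j=0,1$, and Lemma 2(b) applies for $j=2$. The last two features are inactive by Proposition 3(c). All the inequalities involved are strict. Hence both proximal mappings are locally smooth, $y(w+T_tz)\neq0$, and
$$\Psi(w+T_tz)=\Psi(w)+t^2\Lambda\langle g,x\rangle+t^4\Phi_j(z,t),\tag{10}$$
where $\Phi_j$ is smooth near $(z_j,0)$ and $\Phi_j(\cdot,0)=\varphi_j$.

Newton steps are invariant under linear changes of variables. In the variable $z$, the exact step of size $\alpha_jt^2/\Lambda$ is therefore
$$F_j(z,t)=z-\alpha_j\big[\nabla_z^2\Phi_j(z,t)\big]^{-1}\big((g,0)+t^2\Lambda^{-1}\nabla_z\Phi_j(z,t)\big).$$
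By Proposition 3(b), $F_j$ is smooth near $(z_j,0)$ and $F_j(z_j,0)=z_{j+1}$. The return map
$$F(z,t)=T_\kappa^{-1}F_2\big(F_1(F_0(z,t),t),t\big)$$
thus satisfies $F(z_0,0)=z_0$. Lemma 6 in the appendix gives points $z^{(i)}\to z_0$ with $z^{(i+1)}=F(z^{(i)},\kappa^i)$ for all large $i$.

Start from $u^0=w+T_{\kappa^{i_0}}z^{(i_0)}$ with $i_0$ large. We obtain an infinite sequence of exact Newton steps converging to $w$. Their sizes $\alpha_j\kappa^{2i}/\Lambda$ are powers of $\rho$ smaller than $1$.

*The line search.* It remains to show that Step 2 selects these sizes. By Lemma 2(c), uniformly for bounded $z$,
$$t^{-2}\big[\Psi(w+T_tz)-\Psi(w)\big]=\Lambda\langle g,x\rangle+\tfrac12K^2\big(\ell_1(v)_+^2+\ell_2(v)_+^2\big)+O(t^2).$$
Put $c_j=\Lambda\langle g,x_j-x_{j+1}\rangle>0$. By (10), the inner product of the gradient with the step is $-t^2(c_j+o(1))$ as $t=\kappa^i\to0$.

Consider the left side of (5) minus its right side, divided by $t^2$. For the proposed size it tends to $-(1-\mu)c_j<0$. For that size divided by $\rho$ it tends to
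$$-(1-\mu)c_j/\rho+\tfrac12K^2\sum_{l=1}^2\ell_l(v_j+\Delta v_j/\rho)_+^2 .$$
By Proposition 3(c), we can fix $K$ so that this is positive for $j=0,1,2$. The maps $F_j$ do not depend on $K$. Increasing $i_0$ if necessary, the sequence is therefore the run of Algorithm SSN. It stays as close to $w$ as we wish and converges to $w$, which gives (b). ∎

We record two consequences.

First, the center can be made feasible for (3), at the price of more features. Let $e=y^c+Y-X\beta^c$, and append $M$ columns equal to $2e/M$, each with center entry $1/2$. For large $M$ the new features are inactive on any prescribed bounded set, so neither the run nor the minimizer changes. The proximal point algorithm, started from this feasible pair, never finishes its first subproblem if the inner tolerance is at most $\|Y\|/2$.

Second, the infinite run uses a specially chosen center, but each finite part of it is stable, because all the tests above are strict. For every $J$ there is an open neighborhood of the data on which the solution does not overfit and $\|G_j\|>\|Y\|/2$ for $j\le J$. So the absence of overfitting does not give even a locally uniform bound on the number of iterations.

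## 4. Polyhedral Regularizers

### 4.1 Convergence with Exact Directions

Let $C$ be a polytope, as it is for the Lasso, the fused Lasso and SLOPE. For a face $F$ with normal cone $N_F$, we have
$$\mathtt{prox}_{p_C}(\zeta)=U_F(\zeta-c_F)\qquad\text{on the piece }F+N_F,$$
where $c_F\in F$ and $U_F$ is the orthogonal projector onto the span of $N_F$. These finitely many full-dimensional pieces cover $\mathbb R^n$.

**Theorem 4.** *Let $p$ be a polyhedral seminorm. In Algorithm SSN, take $U=U_F$ for a piece containing $\zeta(u^j)$, replace $H_j$ by $H_j+I$ if it is singular, and use exact directions. Then, from any starting point, either the method stops at a minimizer, or $G_j\to0$ and the primal iterates converge to $(\bar\beta,\bar y)$. If $\bar y\ne0$, the dual iterates converge to the unique minimizer of $\Psi$.*

A nonsingular matrix is never modified here, however small its least eigenvalue. The usual argument, which bounds the angle between the direction and the gradient, is therefore unavailable. We instead show that a failing run must be very slow, and then find a bounded quantity that it would drive to infinity.

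**Proof.** The iterates are bounded and $\Psi(u^j)$ decreases. If $\liminf\|G_j\|=0$, then every limit point minimizes $\Psi$ and the assertions follow. Uniqueness holds because $y(u)=\bar y\ne0$ determines $u$. So suppose that $\inf\|G_j\|>0$.

Let $\alpha_j$ now denote the step size, and put
$$\Delta_j=u^{j+1}-u^j,\qquad\delta_j=-\langle G_j,\Delta_j\rangle>0,\qquad D_j=\sum_{i\ge j}\delta_i .$$
By (5) and convexity, $\mu D_j\le\Psi(u^j)-\lim_i\Psi(u^i)\le D_j$. In particular $D_j\to0$. We omit the index $j$ where possible.

*Step 1: basic estimates.* Since $H$ is bounded, $\alpha\lesssim\delta$. So $\alpha<1$ eventually, and $\alpha/\rho$ violates (5). As $\nabla\Psi$ is Lipschitz, we obtain
$$\delta\lesssim\|\Delta\|^2,\qquad\langle\Delta,H\Delta\rangle=\alpha\delta\lesssim\delta^2.\tag{11}$$
In the closed unit ball only finitely many matrices are used, all positive definite. There (11) would give $\delta\lesssim\delta^2$. Hence $q:=\|u\|-1>0$ for all large $j$.

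Put $r=-\langle u,\Delta\rangle/\|u\|$ and $k=UX^T\Delta$. Since $\langle\Delta,V\Delta\rangle=(q\|\Delta\|^2+r^2)/(1+q)\ge r^2$, (11) gives
$$\|k\|^2+r^2\le\alpha\delta\lesssim\delta^2,\qquad q\lesssim\delta.\tag{12}$$
We also have the identity
$$\|u^{j+1}\|^2-\|u^j\|^2=\|\Delta\|^2-2(1+q)r.\tag{13}$$
Together with (12), it gives the first of the following estimates. Summing (13) over $i\ge j$ and using $1<\|u^i\|\to1$ gives the second:
$$\|\Delta_j\|^2\lesssim\delta_j+\delta_{j+1},\qquad D_j\lesssim\sum_{i\ge j}|r_i|.\tag{14}$$

*Step 2: the long part of the step.* Let $W=\mathtt{Range}(XU)+\mathbb RY$, and let $P$ be the orthogonal projector onto $W^\perp$. Since $U\beta(u)=\beta(u)$,
$$\langle Y,\Delta\rangle=-\delta+\langle\beta(u),k\rangle+qr=O(\delta).$$
There are finitely many $U$, so this and (12) give $\|(I-P)\Delta\|\lesssim\delta$. Applying $P$ to $H\Delta=-\alpha G$ yields
$$P\Delta=\theta Pu,\qquad\theta=\frac r{q(1+q)}-\alpha.\tag{15}$$
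Thus $\|Pu\|\,\|P\Delta\|=|\langle u,P\Delta\rangle|\lesssim\delta$. Since $\sqrt\delta\lesssim\|P\Delta\|$ by (11),
$$\|Pu\|\lesssim\sqrt\delta.\tag{16}$$

*Step 3: the iterates converge.* Let $w$ be a limit point, so that $\|w\|=1$. Put
$$\beta_*=\beta(w),\quad g=Y-X\beta_*,\quad F_*=\partial p_C(\beta_*),\quad s(u)=\operatorname{dist}(\zeta(u)-\beta_*,F_*).$$
The function $s$ is convex and Lipschitz, with $s(w)=0$. Since $F_*$ is a polytope, $s(w+\cdot)$ is positively homogeneous near $0$.

There is $\varepsilon_0>0$ such that $p_C(\beta_*+e)=p_C(\beta_*)+p_{F_*}(e)$ for $\|e\|\le\varepsilon_0$. So on the convex set $\{s<\varepsilon_0\}$ we have
$$e:=\beta(u)-\beta_*=(I-\Pi_{F_*})(\zeta(u)-\beta_*),\qquad\|e\|=s,\qquad\nabla(s^2/2)=-Xe,$$
and consequently
$$\Psi(u)=\Psi(w)+\langle g,u-w\rangle+\tfrac12s(u)^2+\tfrac12(\|u\|-1)_+^2.\tag{17}$$
On this set $U$ is also the Jacobian of a piece of $I-\Pi_{F_*}$ containing $\zeta(u)-\beta_*$, so $Ue=e$.

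Write $s_j=s(u^j)$. Whenever $s_j<\varepsilon_0$, convexity gives $s_j\le s_{j+1}+\|k_j\|$. Moreover $s_{j+1}-s_j\to0$ by (14). Backward induction from iterates arbitrarily close to $w$ therefore shows that
$$s_j\le\sum_{i\ge j}\|k_i\|\lesssim D_j .$$
In particular $\beta(u^j)\to\beta_*$.

Consider a limit point of iterates that use one fixed piece. It lies on the unit sphere, it lies in $W$ by (16), and its image under $UX^T$ is determined by $\beta_*$. The kernel of $UX^T$ in $W$ has dimension at most one, so there are at most two such points. The limit set is thus finite, and $\Delta_j\to0$ gives $u^j\to w$.

From some index on, every piece in use is used infinitely often. It then contains $\zeta(w)$ and satisfies $Pw=0$. Let $z=u-w$ and $a=\langle g,z\rangle$. We have $e=-UX^Tz$ and $W=\mathtt{Range}(XU)+\mathbb Rg$. From (17), (16) and $s\lesssim D$ we obtain
$$a\asymp D,\qquad\|(I-P)z\|\lesssim D,\qquad\|Pz\|\lesssim\sqrt\delta.\tag{18}$$
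Since $G=g-Xe+y(u)$,
$$a_{j+1}-a_j=-\delta+\langle e,k\rangle+qr=-\delta+O(\delta D).\tag{19}$$

*Step 4: $\delta\lesssim D^2$.* Suppose first that $\theta\ge0$. By (15) and (18),
$$z+\Delta/\rho=c\,(z+\Delta)+O(D),\qquad c=\frac{1+\theta/\rho}{1+\theta}\in[1,1/\rho].$$
Homogeneity gives $s(u+\Delta/\rho)\le cs_{j+1}+O(D)\lesssim D$. Also $(\|u+\Delta/\rho\|-1)_+\lesssim D$, by (12) and (14). Hence (17) and (19) yield
$$\Psi(u+\Delta/\rho)-\Psi(u)\le-\delta/\rho+O(D^2).$$
This trial point was rejected, so the left side exceeds $-\mu\delta/\rho$. Thus $\delta\lesssim D^2$.

Suppose next that $\theta_j<0$. Then $r_j<\alpha_jq_j(1+q_j)\lesssim\delta_j^2$. By (11) and (13), the step increases $\|u\|^2$ by at least a fixed positive multiple of $\delta_j$. Since $1<\|u^i\|\to1$, there is a first $J>j$ with $\theta_J\ge0$, and
$$\delta_j\lesssim\|u^J\|^2-1\lesssim\delta_J\lesssim D_J^2\le D_j^2 .$$
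So $\delta\lesssim D^2$ in both cases. By (14) and (18), it follows that $\|\Delta\|+\|z\|\lesssim D$.

*Step 5: a monotone ratio.* We now have $2\langle u,z\rangle=\|u\|^2-1+\|z\|^2=O(D^2)$. Hence $\langle z,V\Delta\rangle=O(\delta D^2)$. Also $\langle G,z\rangle=a+O(D^2)$. The inner product of $H\Delta=-\alpha G$ with $z$ therefore gives
$$\langle e,k\rangle=\alpha a+O(\delta D^2).\tag{20}$$

Let $R=s^2/a^2$, which is bounded by Step 3. By the arithmetic–geometric mean inequality and (12),
$$2\langle e,k\rangle\le\frac\delta as^2+\frac a\delta\|k\|^2\le\delta aR+\alpha a-\frac{ar^2}\delta .$$
Subtracting (20) leaves $\langle e,k\rangle\le\delta aR-ar^2/\delta+O(\delta D^2)$. By convexity of $s^2$,
$$s_{j+1}^2\ge s^2-2\langle e,k\rangle\ge R\,(a^2-2a\delta)+\frac{2ar^2}\delta-O(\delta D^2).$$
By (19) and Step 4, $a_{j+1}^2=a^2-2a\delta+O(\delta D^2)\asymp D^2$. Dividing by $a_{j+1}^2$, we find $c'>0$ such that
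$$R_{j+1}-R_j\ge c'\,\frac{r_j^2}{\delta_jD_j}-O(\delta_j).$$
Since $R$ is bounded and $\sum\delta_j<\infty$, the series $\sum r_j^2/(\delta_jD_j)$ converges. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{i\ge j}|r_i|\Big)^2\le\Big(\sum_{i\ge j}\frac{r_i^2}{\delta_iD_i}\Big)\Big(\sum_{i\ge j}\delta_iD_i\Big)=o(D_j^2).$$
This contradicts (14). ∎

### 4.2 Failure with Inexact Directions

The next example has one feature. In that case the Lasso, fused Lasso and sparse group Lasso regularizers all reduce to multiples of $|\beta|$. The example also satisfies the hypotheses of Tang et al. (2020, Theorem 4.1).

**Proposition 5.** *For all admissible $\mu,\rho,\eta,\varrho$ there is a subproblem with $N=2$, $n=1$, $\sigma=\tau=1$ and $\lambda p=|\cdot|$, whose solution does not overfit, and a run of Algorithm SSN on it that converges to a nonoptimal point. Every $H_j$ is positive definite, every $d^j$ is a descent direction, and the errors $\|H_jd^j+G_j\|$ are bounded by a geometrically decaying sequence.*

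**Proof.** Let $\kappa<1-\rho$ be a power of $\rho$. Take $X=(0,K)^T$, $Y=(2-\kappa,0)^T$ and $b=1$, with $K>0$. The first entry of $X\beta-Y$ never vanishes, so the solution does not overfit.

For $t=\kappa^{j+j_0}$, with $j_0$ large, put
$$u^j=\Big(1+\frac{t^2}{1-\kappa^2},\ t\Big),\qquad d^j=\Big(-1,\ -\frac{1-\kappa}t\Big).$$
Then $u^{j+1}=u^j+t^2d^j$. Since $|\zeta(u^j)|<1<\|u^j\|$, the matrix $H_j=V$ is positive definite. We have
$$\|u^j\|=1+O(t^2),\qquad\langle u^j,d^j\rangle=-(2-\kappa)+O(t^2).$$
Hence $H_jd^j=-Y+O(t)$ and $G_j=Y+O(t^2)$. The error is $O(t)$, so Step 1 accepts $d^j$ when $j_0$ is large. Also $\langle G_j,d^j\rangle=-(2-\kappa)+O(t^2)<0$.

For $c\in\{1,1/\rho\}$,
$$\Psi(u^j+ct^2d^j)-\Psi(u^j)=t^2\Big[-(2-\kappa)c+\tfrac12K^2\big(c(1-\kappa)-1\big)_+^2\Big]+O(t^4).$$
Recall that $(1-\kappa)/\rho>1$. Choose first $K$ and then $j_0$ large. The size $t^2$ then satisfies (5), and $t^2/\rho$ does not. The run converges to $(1,0)$, where $\nabla\Psi=Y\ne0$. ∎

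## 5. Conclusion

The absence of overfitting does not imply global convergence of the dual SSN method for sums of a norm and a seminorm. One Euclidean term of rank two defeats the exact method, and the permitted inexactness defeats it for the Lasso. For polyhedral regularizers, the exact method specified in Theorem 4 converges whether or not the solution overfits. Whether the same holds for the sparse group Lasso remains open. Its dual ball is curved, but it lacks the oblique edge used in Section 3.

A known safeguard repairs the exact method for every regularizer. Replace $H_j$ by $H_j+\min\{1,\|G_j\|\}I$ at every iteration, in the manner of Zhao et al. (2010). If $\inf\|G_j\|>0$, the two estimates in (11) then contradict each other. Theorem 1 shows that applying such a shift only to singular matrices is not enough.

## Appendix A. Orbits Converging to a Fixed Point

The following lemma is the standard Lyapunov–Perron argument. It needs no stability or hyperbolicity assumption.

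**Lemma 6.** *Let $F$ be continuously differentiable near $(z_0,0)\in\mathbb R^d\times\mathbb R$, with $F(z_0,0)=z_0$, and let $\kappa\in(0,1)$. For every small $t>0$ there is a sequence $z^{(i)}\to z_0$ with $z^{(i+1)}=F(z^{(i)},\kappa^it)$ for all $i\ge0$.*

**Proof.** Take $z_0=0$ and let $M=\partial_zF(0,0)$. Choose $\theta\in(\kappa,1)$ different from the modulus of every eigenvalue of $M$. Let $P_-$ and $P_+$ be the spectral projectors for moduli below and above $\theta$. On the space of sequences with norm $\sup_i\theta^{-i}\|f_i\|$, the operator
$$(\mathcal Rf)_i=\sum_{k<i}M^{i-1-k}P_-f_k-\sum_{k\ge i}M^{i-1-k}P_+f_k$$
is bounded. Here negative powers are taken on the range of $P_+$. It satisfies $(\mathcal Rf)_{i+1}=M(\mathcal Rf)_i+f_i$.

The function $\mathcal N(z,s)=F(z,s)-Mz$ has $\mathcal N(0,s)=O(|s|)$. Its Lipschitz constant in $z$ is arbitrarily small near the origin. For small $t$, the map
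$$(z^{(i)})_i\mapsto\mathcal R\big(\mathcal N(z^{(i)},\kappa^it)\big)_i$$
is therefore a contraction of a ball of radius $O(t)$ into itself. Its fixed point is the required sequence. ∎
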